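\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{float}
\usepackage{times}

\newcommand{\PROB}{\mathbf{P}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\vbl}{\mathrm{vbl}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\renewenvironment{proof}{\noindent {\bf Proof:}\ }{\qed\par\vskip 2mm}

\floatstyle{ruled}
\newfloat{algo}{htbp}{lop}
\floatname{algo}{Algorithm}

\title{A Constant-Round Local Lemma for Bounded-Arity Events on the Congested
Clique and in MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give two randomized algorithms that solve the constructive Lov\'asz Local
Lemma in $O(1)$ rounds with high probability. (I) The first takes $n$ variables
and polynomially many bad events, each depending on $O(1)$ variables and
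described by $O(1)$ words. It works under the classical criterion
$ep(d+1) \leq 1$, and also whenever Shearer's criterion holds with a constant
factor to spare. (II) The second allows unbounded arity, under the criterion
$epD^{1+\eta} \leq 1$. Here $\eta > 0$ is any constant, $D \geq 2$ exceeds the
dependency degree, and the events are described by at most $n/\log n$ words each
and $O(nD)$ words in total.

Both algorithms run in MapReduce with $O(n)$ words per machine. Their total
memory is linear in the input size, plus $O(n^{1+\delta})$ for any fixed
$\delta > 0$. Both run on the $n$-node Congested Clique when the input has
$O(n)$ words per node. The best earlier bound for the Local Lemma on the
Congested Clique was $O(\log\log\log n)$ rounds, under a polynomial criterion.
\end{abstract}

\section{Introduction}
\label{sect:Intro}

On the \textit{Congested Clique}, each of $n$ nodes can receive $O(n)$ words in
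a round. A \textit{MapReduce} machine with $O(n)$ words of memory is limited in
much the same way. Hegeman and Pemmaraju \cite{HP} turned this resemblance into
a simulation theorem. As a case study, they computed an $O(\Delta)$-coloring in
an expected constant number of rounds in both models, for graphs of maximum
degree $\Delta \geq \log^4 n$. They stressed that $O(n)$ memory is enough for
this, whereas earlier constant-round algorithms for other graph problems needed
$n^{1+\epsilon}$. Their result raises the question of which feature of coloring
is responsible, and which other problems share it.

One feature is that an $O(\Delta)$-coloring exists by the \textit{Lov\'asz Local
Lemma} (LLL) \cite{EL}. The lemma says that a family of bad events can be
avoided if each has probability at most $p$, each shares variables with at most
$d$ others, and $ep(d+1) \leq 1$. In coloring, the variables are the $n$ node
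colors and each edge contributes an event on two variables. We show that this
feature alone suffices. Every instance with $n$ variables and concisely
described events of bounded arity that meets the criterion can be solved in
$O(1)$ rounds with $O(n)$ memory per machine.

The algorithm of Moser and Tardos \cite{MT} solves such instances by repeatedly
resampling the variables of a bad event that occurs. Near the threshold of the
lemma, one resampling can cause another with constant probability, so chains of
$\Theta(\log n)$ resamplings are to be expected. We do not shorten these chains.
We find, in $O(1)$ rounds, every event that any of them could involve. There are
only $O(n)$ such events, so one machine can then carry out the entire sequential
algorithm.

\subsection{Models}
\label{subsect:Models}

\paragraph{The MapReduce Model.} We use the model of \cite{KSV} with
$\mathrm{poly}(n)$ machines, each having $O(n)$ words of $O(\log n)$ bits. In a
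round, a machine computes for polynomial time within this memory, and then sends
and receives $O(n)$ words. The input occupies $N$ machines. Sorting and prefix
sums take $O(1)$ rounds \cite{GSZ}, and hence so does removing duplicates.
Copying the contents of a machine to polynomially many others also takes $O(1)$
rounds. Indeed, $\sqrt{n}$ copies are made in two rounds by dealing the contents
out to $\sqrt{n}$ machines, which then exchange their pieces.

\paragraph{The Congested Clique Model.} There are $n$ nodes, and in each round
every node may send one word to every other node. By Lenzen's routing theorem
\cite{Lenzen}, a MapReduce round on $O(n)$ machines can be simulated in $O(1)$
rounds \cite{BDH}. We therefore describe our algorithms in MapReduce terms.

\paragraph{Local Lemma Instances.} The variables are independent, and each is a
uniformly random string of $O(\log n)$ bits. There are
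$m \leq \mathrm{poly}(n)$ bad events. An event $B$ is determined by a nonempty
set $\vbl(B)$ of variables, whose cardinality is its \textit{arity}. It has a
description of $\size(B)$ words, which lists $\vbl(B)$ and lets a machine test
$B$ on given values. Two events \textit{meet} if they share a variable. We write
\[\lambda = \max_B \sum_{A \text{ meets } B} \PROB(A),\]
where the sum includes $A = B$. Thus $\lambda \leq p(d+1)$ in the symmetric
setting. A vector $q$ indexed by the events satisfies \textit{Shearer's
criterion} \cite{Shearer} if $\sum_{I} \prod_{A \in I} (-q_A) > 0$ for every set
$S$ of events, where $I$ ranges over the subsets of $S$ in which no two events
meet. For the abstract LLL, this is the best possible criterion in terms of the
probabilities and the dependency graph.

To \textit{solve} an instance is to give every machine the same $O(n)$ words,
from which it can compute any variable of an assignment that avoids all the
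events. ``With high probability'' means with probability at least $1 - n^{-c}$
for any chosen constant $c$. Hidden constants may depend on $c$, on the
parameters declared fixed, and on the polynomial bounds above. We assume that
$n$ is large.

\subsection{Contributions}
\label{subsect:Contributions}

Our main result is Theorem \ref{theorem:main}. It concerns instances with $n$
variables whose events have arity at most a constant $k$ and descriptions of
$O(1)$ words. If $ep(d+1) \leq 1$, or if Shearer's criterion holds for the
probabilities multiplied by a constant $1+\epsilon$, we solve the instance in
$O(1)$ rounds with high probability. We use $O(N + n^{\delta})$ machines, for
any fixed $\delta > 0$. The memory of a machine depends only on the number of
variables. For inputs of $n^{1+\Omega(1)}$ words, which is the regime of
\cite{HP}, the total memory is linear in the input size.

The same method gives the easier Theorem \ref{theorem:poly}. It allows unbounded
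arity under the criterion $epD^{1+\eta} \leq 1$, where $D \geq 2$ exceeds the
dependency degree. The descriptions must have at most $n/\log n$ words each and
$O(nD)$ words in total. Section \ref{sect:Applications} applies the two theorems
to hypergraph coloring, independent transversals, frugal coloring and
satisfiability.

\subsection{Related Work}
\label{subsect:Related}

The closest result is due to Davies-Peck \cite{DP}. With one node per event, he
solves the LLL in $O(\log\log\log_{1/p} n)$ rounds on the Congested Clique and
with linear memory per machine. He assumes a polynomial criterion, that is,
$p \leq d^{-c}$ for a suitable constant $c$. Theorem \ref{theorem:poly} gives
$O(1)$ rounds for every exponent above $1$, subject to its bounds on the
descriptions, although on sparse inputs its total memory is superlinear. In the
$\mathcal{LOCAL}$ model, $O(\log d \cdot \log n)$ rounds suffice under the
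classical criterion with constant slack \cite{CPS,Ghaffari}. See \cite{FGHMN}
for recent progress in that model and \cite{CDN} for a two-party version. For
$(\Delta+1)$-coloring itself, $O(1)$ rounds on the Congested Clique are known to
suffice \cite{CFGUZ,CDP}. We know of no earlier constant-round algorithm in our
models for general instances at the classical criterion, even of arity two.

We borrow several ideas. The heaps used below \cite{Viennot} are the stable set
sequences of Kolipaka and Szegedy \cite{KS} and the witness DAGs of Haeupler and
Harris \cite{HH}. The latter paper introduced the plan of listing all witnesses
that agree with a fixed table of samples. Lemmas \ref{lemma:convergent} to
\ref{lemma:local} adapt arguments from \cite{BFPS,CGH,HH,KS,MT,Pegden}. Growing
a pool of relevant elements by solving the pool together with a random sample
appears in \cite{BENW,Clarkson}. Spare nodes of the Congested Clique are used to
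collect neighborhoods quickly in \cite{BCCDL,CS,CFGUZ}. Sampling a few values
per variable is the idea of palette sparsification \cite{ACK}, which has also
been used with lists of unequal lengths \cite{AY}. Our main new ingredient is
the sampling rule of Section \ref{sect:Bounded}, together with its analysis. It
captures $\Theta(\log n)$ consecutive resamplings in $O(n)$ words with
inverse-polynomial probability, whatever the dependency degree.

\section{Simulating the Moser--Tardos Algorithm}
\label{sect:Simulation}

A \textit{table} $R$ of depth $s$ has a \textit{cell} $(v,i)$ for each variable
$v$ and each \textit{level} $0 \leq i < s$. The cell holds a random value of
$v$. An event $B$ \textit{holds at} $\ell \in \{0,\ldots,s-1\}^{\vbl(B)}$ if it
occurs on the values in the cells $(v,\ell_v)$. The Moser--Tardos algorithm
starts with all levels equal to $0$. While some event holds at the current
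levels, it selects one and raises the level of each of its variables by one.

A \textit{sequence} is a finite list of events, whose entries we call
\textit{letters}. For each of its variables $v$, a letter \textit{reads} the
cell $(v,i)$, where $i$ is the number of earlier letters containing $v$. No cell
is read twice. The sequence is \textit{valid} if these cells exist and every
letter holds on the cells that it reads. The valid sequences are exactly the
partial runs of the algorithm on $R$, over all selection rules. For a set $E$ of
events, $\Reach(E)$ is the set of events that end some valid sequence with all
letters in $E$. An event is \textit{reachable} if it ends any valid sequence.

Algorithm \ref{alg:Trial} uses a \textit{coordinator} and many \textit{helpers}.
Each helper holds a sample of the events. The helpers share a pool $\Lambda$ of
events known to be reachable, and each tries to enlarge the pool using its
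sample. We will choose the samples so that each iteration advances by $t$
letters along a shortest valid sequence leading to each reachable event.

\begin{algo}[h]
\textbf{Input:} An LLL instance, a depth $s$, a step length $t$ and a constant
$K$\\
\textbf{Output:} An assignment that avoids all the events, or ``fail''
{\small
\begin{tabbing}
......\=a....\=b....\=c....\kill
1.\>The coordinator draws a seed for the table $R$ and distributes it.\\
2.\>Each helper $j$ obtains a sample $\Gamma_j$ of the events. A sample of more
than $2Kn$ words\\
\>\>is replaced by the empty set.\\
3.\>$\Lambda \leftarrow \emptyset$\\
4.\>\textbf{repeat} $\lceil s/t \rceil$ times\\
5.\>\>Each helper $j$ computes $\Reach(\Lambda \cup \Gamma_j)$.\\
6.\>\>$\Lambda$ becomes the union of these sets and is copied to the coordinator
and the helpers.\\
7.\>The coordinator runs the Moser--Tardos algorithm on $R$, using only the
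events in $\Lambda$.\\
8.\>The resulting assignment is tested, and is output if it avoids all the
events.
\end{tabbing}}
\caption{\textsc{Trial} (fails if a bound on memory, time or depth would be
exceeded)}
\label{alg:Trial}
\end{algo}

For the analysis, we identify two sequences if one arises from the other by
swapping adjacent letters that do not meet. An equivalence class is a
\textit{heap}. A letter $x$ is \textit{below} a letter $y$ if some left-to-right
chain of letters, each meeting the next, leads from $x$ to $y$. This order, the
cells read and validity depend only on the heap. A downward closed set of
letters can be moved to the front, so it reads the same cells when taken alone.

For a set $X$ of variables, let $H|X$ consist of the letters of $H$ that contain
a variable of $X$, together with the letters below them. We say that $H$ is
\textit{rooted in} $X$ if $H|X = H$. Let $\HH_B$ be the set of heaps rooted in
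$\vbl(B)$, including the empty heap. If $wB$ is valid, then so is $HB$ for
$H = w|\vbl(B) \in \HH_B$. We call a valid heap $HB$ with $H \in \HH_B$ a
\textit{witness} for $B$, and charge it $\size(B)$ words. Write $|H|$ for the
number of letters of $H$, and $\pi(H)$ for the product of their probabilities.
For $z > 1$, the instance is \textit{$(z,C)$-convergent} if
\[\sum_{H \in \HH_B} z^{|H|}\, \pi(H) \leq C \quad \text{for every event } B.\]

\begin{lemma}
Let $z > 1$, $\epsilon > 0$ and $k \geq 2$.
\begin{itemize}
\item[(a)] If $ez\lambda \leq 1$, the instance is $(z,e)$-convergent.
\item[(b)] If all arities are at most $k$ and $z\lambda \leq (1-1/k)^{k-1}$, it
is $(z,4)$-convergent.
\item[(c)] If all arities are at most $k$ and the vector
$((1+\epsilon)\PROB(B))_B$ satisfies Shearer's criterion, it is
$(1+\epsilon/2,\, (2+2/\epsilon)^k)$-convergent.
\end{itemize}
\label{lemma:convergent}
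\end{lemma}
\begin{proof}
For (a) and (b), let $F_B^r$ be the above sum restricted to $|H| \leq r$. We
show $F_B^r \leq C$ by induction, starting from $F_B^0 = 1$. The maximal letters
$A_1,\ldots,A_j$ of a heap $H \in \HH_B$ all meet $B$, and no two of them meet.
List them in a fixed order. Remove $A_1$ and everything below it, then $A_2$ and
everything remaining below it, and so on. This writes
$H = H_1A_1 \cdots H_jA_j$ with $H_i \in \HH_{A_i}$. Hence
\[F_B^r \leq \sum_I \prod_{A \in I} z\PROB(A)F_A^{r-1}
\leq \sum_I \prod_{A \in I} zC\,\PROB(A),\]
where $I$ ranges over the sets of events that meet $B$ but not one another. The
last sum is at most $\exp(zC\lambda)$, which proves (a) with $C = e$. For (b),
split the events that meet $B$ into $k$ classes according to a variable shared
with $B$. A set $I$ has at most one event in each class. By the inequality of
arithmetic and geometric means, the sum is at most $(1 + zC\lambda/k)^k$. For
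$C = (k/(k-1))^k \leq 4$ this is at most $C$.

For (c), we use the fact that if $q$ satisfies Shearer's criterion, then the sum
over all heaps of the product of $q$ over the letters is finite \cite{KS}. Fix a
variable $v$. Let $g(y)$ be the sum of $y^{|H|}\pi(H)$ over the heaps rooted in
$\{v\}$ that have exactly one letter containing $v$. Every heap rooted in
$\{v\}$ is uniquely a product of such heaps: the first $i$ factors consist of
the $i$th letter containing $v$ and the letters below it. So the sum over all
heaps rooted in $\{v\}$ is $\sum_{i \geq 0} g(y)^i$, and finiteness gives
$g(1+\epsilon) < 1$. For $z = 1+\epsilon/2$ we get $g(z) \leq z/(1+\epsilon)$,
and therefore $\sum_i g(z)^i \leq 2 + 2/\epsilon$. Finally, a heap $H$ rooted in
$\{v_1,\ldots,v_j\}$ is a product of heaps rooted in $\{v_1\},\ldots,\{v_j\}$.
To see this, remove $H|\{v_1\}$, treat the remainder in the same way with $v_2$,
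and so on.
\end{proof}

From now on the instance is $(z,C)$-convergent, with $C = O(1)$ and
$z \geq 1 + \Omega(1)$, and no description exceeds $n/\log n$ words. Put
\[s = \lceil \log_z (Cmn) \rceil = O(\log n), \qquad
W = \sum_B \PROB(B)\,\size(B).\]
Let $k$ bound the arities. We generate $R$ by evaluating a random polynomial of
degree less than $2sk$ over a binary field of size $\mathrm{poly}(n)$. The cells
are then $2sk$-wise independent, and the seed has $O(sk) = O(n)$ words. A heap
$H$ with at most $2s$ letters is valid with probability at most $\pi(H)$.

Call $R$ \textit{short} if, for every $B$, every valid heap in $\HH_B$ has fewer
than $s$ letters. In that case a valid sequence contains each variable fewer
than $s$ times, and every witness has at most $s$ letters. Call $R$
\textit{good} if it is short, at most $Cmn$ pairs $(B,H)$ have $H \in \HH_B$
valid, and the witnesses are charged at most $Kn$ words in total.

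\begin{lemma}
The table is good with probability at least $1 - 2/n - CW/(Kn)$.
\label{lemma:good}
\end{lemma}
\begin{proof}
If $R$ is not short, choose $B$ and a valid $H \in \HH_B$ with $|H| \geq s$ as
small as possible. Let $A$ be a maximal letter of $H$. The letters below it form
a smaller valid heap in $\HH_A$. The other maximal letters and the letters below
them form a smaller valid heap in $\HH_B$. Both heaps have fewer than $s$
letters, so $|H| < 2s$. By a union bound, a valid heap of this kind exists with
probability at most $mCz^{-s} \leq 1/n$.

Now count only heaps $H$ with $|H| < s$. The expected number of pairs $(B,H)$
with $H \in \HH_B$ valid is at most $Cm$, and the expected charge of the
witnesses $HB$ is at most $CW$. Apply Markov's inequality to both.
\end{proof}

\begin{lemma}
If $R$ is good and $E$ is a set of events described by $O(n)$ words, one machine
can compute $\Reach(E)$ in polynomial time using $O(n)$ words.
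\label{lemma:local}
\end{lemma}
\begin{proof}
Represent a heap by its set of \textit{steps}, where a step is an event together
with the cells that it reads. Whether a set of steps forms a heap can be tested
greedily, by repeatedly taking a step whose cells are at the current levels. A
valid $H \in \HH_B$ is the union of the witnesses formed by each maximal letter
and the letters below it. There are at most $|\vbl(B)|$ of these. So the witness
$HB$ can be stored as $B$ and at most $|\vbl(B)|$ pointers to smaller witnesses.
All the witnesses then fit in $O(n)$ words, and any one of them can be expanded
within $O(sk)$ words.

The machine makes $s$ passes over $E$. For each $B \in E$, it searches
depth-first through sets of stored witnesses, adding them in order of address.
It continues only while their union is a heap $H \in \HH_B$ with $|H| < s$ whose
maximal letters are exactly their top letters. For each such $H$, it stores $HB$
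if this is valid and new. Subsets of an accepted set are accepted, so after $i$
passes every witness over $E$ with at most $i$ letters is stored. An accepted
set is determined by its union, which is valid. Hence each pass visits at most
$Cmn$ accepted sets. Finally, $\Reach(E)$ consists of the events that have a
stored witness.
\end{proof}

Given $R$, fix for each reachable event $B$ a shortest valid sequence $w_B$ that
ends in $B$. If $R$ is short, $|w_B| \leq s$. Let $T_B$ be the set of events
among the last $t$ letters of $w_B$, or among all its letters if $|w_B| < t$.
The samples \textit{cover} if each $T_B$ is contained in one of them.

\begin{lemma}
If $R$ is good and the samples cover, then \textsc{Trial} succeeds, and Steps 3
to 8 take $O(\lceil s/t \rceil)$ rounds.
\label{lemma:trial}
\end{lemma}
\begin{proof}
The pool contains only reachable events. Each of these has a witness, so the
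pool has at most $Kn$ words. Step 5 is feasible by Lemma \ref{lemma:local}, and
Step 6 takes $O(1)$ rounds.

We claim that after $i$ iterations the pool contains every reachable $B$ with
$|w_B| \leq it$. Prefixes of $w_B$ are valid, so every letter $A$ before the
last $t$ has $|w_A| \leq (i-1)t$. By induction these letters are in the pool at
the start of iteration $i$. Some sample $\Gamma_j$ contains the remaining
letters, and so $B \in \Reach(\Lambda \cup \Gamma_j)$.

The final pool is therefore the set of all reachable events. An event that holds
at any moment of Step 7 is reachable, so the coordinator sees it. Thus Step 7 is
a run of the Moser--Tardos algorithm on the whole instance. As $R$ is short, no
level reaches $s$, and the run stops after $O(ns)$ resamplings with no event
holding. The seed and the nonzero levels describe the assignment in $O(n)$
words. It is copied to the machines that store the events and tested there.
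\end{proof}

\begin{lemma}
Fix $R$ and a constant $\delta > 0$. Suppose that a random sample $\Gamma$
satisfies, for every reachable $B$,
\[\PROB(T_B \subseteq \Gamma \text{ and } \size(\Gamma) \leq 2Kn)
\geq \tfrac{1}{2}\, n^{-\delta/2}.\]
Then $h = \lceil n^{\delta/2}\log^2 n \rceil$ independent samples, with the
oversized ones discarded, cover with probability $1 - o(1)$.
\label{lemma:cover}
\end{lemma}
\begin{proof}
A given $T_B$ is missed with probability at most $\exp(-\frac12 \log^2 n)$, and
there are only polynomially many events.
\end{proof}

\subsection{Events of unbounded arity}
\label{subsect:Unbounded}

With polynomial slack in the criterion, it is enough to sample events uniformly.

\begin{theorem}
Fix $\eta > 0$ and $0 < \delta \leq 1$. Suppose that each event has probability
at most $p$ and meets fewer than $D$ other events, where $D \geq 2$ and
$epD^{1+\eta} \leq 1$. Suppose that the descriptions have at most $n/\log n$
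words each and $O(nD)$ words in total. Then the instance can be solved with high
probability in $O(1)$ MapReduce rounds, on $O(N + n^{\delta})$ machines with
$O(n)$ words each. If $N = O(n)$, it can be solved with high probability in
$O(1)$ rounds on the Congested Clique.
\label{theorem:poly}
\end{theorem}
\begin{proof}
Since $\lambda \leq pD$, Lemma \ref{lemma:convergent}(a) applies with
$z = D^{\eta}$. Hence $s = O(1 + \log n/\log D)$. Also
$W = O(pnD) = O(n/D^{\eta})$. Let $K$ be a large constant.

Suppose first that $D \geq n^{\delta/4}$, so that $s = O(1)$. Take $t = 1$, and
let each input machine be a helper whose sample is its own input. These samples
cover. By Lemmas \ref{lemma:good} and \ref{lemma:trial}, a trial fails with
probability $n^{-\Omega(1)}$. We run $O(1)$ trials in succession.

Now suppose that $D < n^{\delta/4}$. Take
$t = \lfloor \delta\log n/(4\log D) \rfloor \geq 1$, so that $s/t = O(1)$. Put
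each event into a sample independently with probability $1/D$. The sample
contains $T_B$ with probability at least $D^{-t} \geq n^{-\delta/4}$. Given that
it does, its expected size is at most $O(n) + tn/\log n \leq Kn$. By Markov's
inequality, Lemma \ref{lemma:cover} applies. So a trial with $h$ helpers
succeeds with probability at least $1/2$.

Run $O(\log n)$ independent trials in parallel and announce the output of a
successful one. To implement Step 2, give each helper its own copy of the input,
on its own group of machines. The group selects the sample, computes its size,
and forwards it if it is small enough. These copies also serve for Step 8. The
total memory is $O(nD \cdot h\log n) = O(n^{1+\delta})$.
\end{proof}

The bound of $O(nD)$ words holds in two common settings. In one, there are $n$
events, each described by $O(D)$ words. In the other, there are $n$ variables
and $\size(B) = O(|\vbl(B)|)$; here the bound follows because a variable lies in
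at most $D$ events.

\section{Bounded Arity up to Shearer's Criterion}
\label{sect:Bounded}

In this section there are at most $n$ variables, the arities are at most a
constant $k \geq 2$, the descriptions have $O(1)$ words, and $z > 1$ is a
constant. Thus $s = \Theta(\log n)$. Heaps with one letter show that the events
containing a given variable have total probability at most $C$. Hence
$\sum_B \PROB(B) \leq Cn$ and $W = O(n)$.

Call an event a \textit{candidate} if it holds at some vector of levels. The
expected number of candidates is $O(ns^k)$, so a machine with a polylogarithmic
factor more memory could simply collect them. With $O(n)$ words, a uniform
sample of the candidates may contain a given one with probability only
$1/\mathrm{polylog}(n)$. This would limit $t$ to $O(\log n/\log\log n)$. We need
a sample that loses only a constant factor per letter.

Our sample guesses how often each variable will be resampled. For each variable
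$v$, independently, choose a \textit{cap} $L_v \in \{0,\ldots,s-1\}$ with
\[\PROB(L_v \geq i) = (1+i)^{-2} \qquad (0 \leq i < s).\]
Let $\Gamma(L)$ be the set of events $B$ that hold at some $\ell$ with
$\ell_v \leq L_v$ for all $v \in \vbl(B)$. The caps have bounded mean, so this
sample has expected size $O(n)$. However, we need it to stay small when we
condition on the unlikely event that the guesses for $T_B$ are large enough.

To measure this, let $a_v$ be the largest number of letters containing $v$ in a
valid sequence, and define
\[Y = \sum_B \sum_{\ell} \one[B \text{ holds at } \ell]
\prod_{v \in \vbl(B)} \Bigl(\frac{1+a_v}{1+\ell_v}\Bigr)^2.\]
Here $\ell$ ranges over the level vectors of $B$. The quantity $Y$ depends only
on $R$.

\begin{lemma}
Fix a short table and a reachable event $B$. With probability at least
$\frac12 (1+s/t)^{-2kt}$ over the caps, $\Gamma(L)$ contains $T_B$ and has at
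most $2Y$ events.
\label{lemma:capture}
\end{lemma}
\begin{proof}
Let $U$ be the set of variables of the events in $T_B$, and let $c_v$ be the
number of letters of $w_B$ that contain $v$. Then $|U| \leq kt$,
$\sum_v c_v \leq ks$ and $c_v \leq a_v < s$. Let $Q$ be the event that
$L_v \geq c_v$ for all $v \in U$. Each letter of $w_B$ holds on the cells that
it reads, and a cell $(v,i)$ that it reads has $i < c_v$. So $Q$ implies
$T_B \subseteq \Gamma(L)$. Padding $(c_v)_{v \in U}$ with zeros to length $kt$
and using the inequality of arithmetic and geometric means, we get
\[\PROB(Q) = \prod_{v \in U} (1+c_v)^{-2} \geq (1+s/t)^{-2kt}.\]
Given $Q$, the caps remain independent, and
$\PROB(L_v \geq i \mid Q) \leq (1+a_v)^2/(1+i)^2$ for all $v$ and $i$. Hence
$\EXP[\,|\Gamma(L)| \mid Q] \leq Y$, and Markov's inequality completes the
proof.
\end{proof}

It remains to bound $Y$. The numbers $a_v$ are not independent of the event that
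$B$ holds at $\ell$. For example, one rare value may make $B$ hold and also
start many different runs. The next lemma limits this dependence. The idea is to
delete the few letters that read the cells in question. The remaining letters
form a heap whose cells are shifted in only $O(1)$ places.

\begin{lemma}
There is a constant $C_1$, depending only on $k$, $z$ and $C$, such that for
every event $B$ and level vector $\ell$,
\[\EXP\Bigl[\one[R \text{ is short}]\; \one[B \text{ holds at } \ell]
\prod_{v \in \vbl(B)} (1+a_v)^2\Bigr] \leq C_1 \PROB(B).\]
Consequently, $\EXP[\,\one[R \text{ is short}]\; Y] = O(n)$.
\label{lemma:shift}
\end{lemma}
\begin{proof}
Let $Z = \{(v,\ell_v) \colon v \in \vbl(B)\}$. A \textit{marked heap} is a heap
$H \in \HH_B$ with $|H| < s$, together with a multiset of at most $k^2$
\textit{marks} placed on the cells that $H$ reads. A given $H$ has at most
$(k|H|+1)^{k^2}$ markings. If a letter of $H$ reads $(u,i)$, its
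\textit{shifted cell} is $(u,i+j)$, where $j$ is the number of marks on cells
$(u,i')$ with $i' \leq i$. For each $u$ the map $i \mapsto i+j$ is strictly
increasing, so the shifted cells are distinct.

A marked heap is \textit{admissible} if its shifted cells exist and avoid $Z$.
This property does not depend on the values in the table. An admissible marked
heap is \textit{satisfied} if each letter holds on its shifted cells. The
shifted cells and $Z$ together number at most $ks$, so they are independent.
Therefore, for each admissible marked heap,
\begin{equation}
\PROB(\text{it is satisfied and } B \text{ holds at } \ell)
= \pi(H)\,\PROB(B).
\label{eq:independent}
\end{equation}

Suppose that $R$ is short, and let $v \in \vbl(B)$ maximize $a_v$. We claim that
some admissible marked heap with $|H| \geq a_v - k$ is satisfied. Take a valid
sequence $w$ in which $a_v$ letters contain $v$. Delete the letters that read a
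cell of $Z$, and call the result $w'$. At most $k$ letters are deleted, since no
cell is read twice. Put $H = w'|\{v\}$. Then $H \in \HH_B$ and
$|H| \geq a_v - k$. The letters of $H$ all belong to $w|\{v\}$, which is a valid
heap in $\HH_B$, so $|H| < s$.

For each deleted letter and each of its variables $u$, find the first later
letter of $H$ that contains $u$, if there is one. Place a mark on the cell of
$u$ that this letter reads in $H$. This uses at most $k^2$ marks. Consider a
letter $x$ that reads $(u,i)$ in $H$. Since $H$ is downward closed in $w'$,
exactly $i$ letters before $x$ in $w'$ contain $u$. The deleted letters that
precede $x$ and contain $u$ correspond to the marks on cells $(u,i')$ with
$i' \leq i$. So the shifted cells of $x$ are precisely the cells that it reads
in $w$. These avoid $Z$, and $x$ holds on them. This proves the claim.

It follows that, for a short table, $\prod_{u \in \vbl(B)} (1+a_u)^2$ is at most
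the sum of $(|H|+k+1)^{2k}$ over all satisfied admissible marked heaps. By
convergence, the heaps in $\HH_B$ with $r$ letters have
$\sum \pi(H) \leq Cz^{-r}$. So (\ref{eq:independent}) gives the first assertion
with
\[C_1 = C\sum_{r \geq 0} z^{-r}\,(kr+1)^{k^2}\,(r+k+1)^{2k} < \infty.\]
Since $\sum_{i \geq 0} (1+i)^{-2} < 2$, summing over $B$ and $\ell$ gives
$\EXP[\,\one[R \text{ is short}]\; Y] \leq 2^k C_1 \sum_B \PROB(B) = O(n)$.
\end{proof}

We can now prove the main theorem. It allows the events to be given
\textit{implicitly}: each input machine need only be able to enumerate its own
events, one at a time, in polynomial time. The number of events may then far
exceed the input size.

\begin{theorem}
Fix $k \geq 2$, $\epsilon > 0$ and $0 < \delta \leq 1$. Consider an instance
with at most $n$ variables and polynomially many events, given explicitly or
implicitly, each of arity at most $k$ and described by $O(1)$ words. Suppose
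that one of the following holds:
\begin{itemize}
\item[(i)] the vector $((1+\epsilon)\PROB(B))_B$ satisfies Shearer's criterion;
\item[(ii)] $(1+\epsilon)\lambda \leq (1-1/k)^{k-1}$;
\item[(iii)] each event has probability at most $p$ and meets at most $d$
others, and $ep(d+1) \leq 1$.
\end{itemize}
Then the instance can be solved with high probability in $O(1)$ MapReduce
rounds, on $O(N + n^{\delta})$ machines with $O(n)$ words each. If $N = O(n)$,
it can be solved with high probability in $O(1)$ rounds on the Congested Clique.
\label{theorem:main}
\end{theorem}
\begin{proof}
Since $(1-1/k)^{k-1} > 1/e$, condition (iii) implies (ii) for some $\epsilon$
depending only on $k$. By Lemma \ref{lemma:convergent}, the instance is
$(z,C)$-convergent in every case, with constants $z > 1$ and $C$.

Let $t = \lceil s/r \rceil$ for a constant integer $r$. We have $s = O(\log n)$,
and $\log(1+r)/r$ tends to $0$. So for large enough $r$,
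\[(1+s/t)^{2kt} \leq (1+r)^{2k(s/r+1)} \leq n^{\delta/2}.\]
Run \textsc{Trial} with $h$ helpers, each using $\Gamma(L)$ for its own
independent caps. The loop has at most $r$ iterations.

Choose the constant $K$ large enough. By Lemmas \ref{lemma:good} and
\ref{lemma:shift} and Markov's inequality, the following all hold with
probability at least $3/4$: the table is good, any set of at most $2Y$ events
fits in $2Kn$ words, and there are at most $ns^{k+1}$ candidates. For such a
table, Lemmas \ref{lemma:capture} and \ref{lemma:cover} show that the samples
cover with probability $1 - o(1)$. By Lemma \ref{lemma:trial}, the trial has few
candidates and succeeds with probability at least $1/2$.

We run $O(\log n)$ independent trials in parallel. Their seeds have
$O(\log^2 n)$ words in total and are sent to all machines. Each input machine
counts its candidates for each trial. The counts are summed, and a trial with
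more than $ns^{k+1}$ candidates is abandoned. An input machine with $c$
candidates over the remaining trials is copied $\lceil c/n \rceil$ times, and
each copy writes out at most $n$ of them. Sorting then packs the candidates of
each trial into $\mathrm{polylog}(n)$ machines.

Each helper gets its own copy of these machines and sends them its caps, which
take $O(n)$ words. They compute $\Gamma(L)$ and its size, and forward it if it
is small enough. This implements Step 2. Step 8 need only test the candidates of
its own trial, since no other event holds at any levels. Finally, the output of
one successful trial is copied to all machines. All of this takes $O(1)$ rounds
on $O(N) + n^{\delta/2}\,\mathrm{polylog}(n)$ machines.
\end{proof}

\section{Coloring and Other Applications}
\label{sect:Applications}

To choose from a set of size $q \leq \mathrm{poly}(n)$, we reduce a random
string of $O(\log n)$ bits modulo $q$. With long enough strings, this raises the
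probability of a bounded-arity event by a factor of at most $1+o(1)$. The slack
in Theorem \ref{theorem:main}(ii) absorbs that factor, so we calculate with
uniform choices.

\begin{corollary}
Fix $0 < \delta \leq 1$. For inputs of polynomial size, each of the following
can be computed with high probability in $O(1)$ MapReduce rounds, on
$O(N + n^{\delta})$ machines with $O(n)$ words each. The same holds on the
Congested Clique if the input has $O(n)$ words per node.
\begin{itemize}
\item[(a)] For fixed $k \geq 2$, a coloring with
$\lceil (ek\Delta)^{1/(k-1)} \rceil$ colors and no monochromatic edge, of an
$n$-vertex $k$-uniform hypergraph of maximum degree $\Delta \geq 1$.
\item[(b)] For fixed $\epsilon > 0$, an independent set with one vertex in each
class, in a graph of maximum degree $\Delta \geq 1$ whose vertices are
partitioned into at most $n$ classes of size at least $(4+\epsilon)\Delta$.
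\item[(c)] For fixed $\beta \geq 1$, a proper coloring with
$O(\Delta^{1+1/\beta})$ colors of an $n$-node graph of maximum degree
$\Delta \geq 1$, in which no color appears more than $\beta$ times in any
neighborhood.
\item[(d)] For fixed $\eta > 0$, a satisfying assignment of a CNF formula on $n$
variables in which each clause has $k = o(n/\log n)$ distinct variables and
meets fewer than $D$ other clauses, where
$2 \leq D \leq (2^k/e)^{1/(1+\eta)}$ is an integer.
\end{itemize}
\end{corollary}
\begin{proof}
(a) With $q$ colors, an edge is monochromatic with probability $q^{1-k}$. So
$\lambda \leq k\Delta q^{1-k} \leq 1/e$.

(b) Each class chooses a vertex, and each edge between two classes gives the
event that both its ends are chosen. Class sizes and ranks within classes are
found by sorting. The events containing a class $V_i$ have total probability at
most $|V_i|\Delta/(|V_i|(4+\epsilon)\Delta)$. So
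$\lambda \leq 2/(4+\epsilon) < 1/2$, and condition (ii) holds with $k = 2$.

(c) Use $q = \lceil 6(\beta+1)\Delta^{1+1/\beta} \rceil$ colors. Each node
implicitly supplies an event for each incident edge and for each set of
$\beta+1$ neighbors, saying that it is monochromatic. The events containing a
given variable have total probability at most
$2\Delta/q + \Delta^{\beta+1}/q^{\beta}$, or
$\Delta/q + \Delta^{\beta+1}/q^{\beta} \leq 1/(3(\beta+1))$ once each edge is
assigned to just one endpoint. The arities are at most $\beta+1$, so
$\lambda \leq 1/3$.

(d) Apply Theorem \ref{theorem:poly} with $p = 2^{-k}$.
\end{proof}

The existence of these objects is classical \cite{BFPS,EL,HMR}. Taking $k = 2$
in (a) recovers the constant-round $O(\Delta)$-coloring of \cite{HP}, with no
condition on $\Delta$.

\section{Conclusions}
\label{sect:Conclusions}

For concisely described events of bounded arity, the Local Lemma can be made
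constructive in $O(1)$ rounds with memory linear in the number of variables.
This holds at the classical criterion, and up to any constant slack in Shearer's
criterion.

For unbounded arity we need the extra factor $D^{\eta}$, and we do not know
whether it can be removed. Satisfiability with clauses of width $\Theta(\log n)$
is a natural test case. Our algorithms are also randomized, and on sparse inputs
they use more total memory than the input occupies.

Finally, the coordinator must store all reachable events, which near the
threshold can take $\Theta(n)$ words. Our method therefore does not settle the
question, raised in \cite{HP}, of whether every graph can be $O(\Delta)$-colored
in $O(1)$ rounds with $O(n^{1-\epsilon})$ words per machine.

\end{document}
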